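# Optimal Reference Samples for Large Nonprobability Survey Samples: A Geometric-Mean Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonprobability sample of size $n_A$ is usually corrected with a reference probability sample of size $n_B$. If the reference is a simple random sample and $n_B\ll n_A$, accuracy is limited by $n_B$ alone. We ask what the best reference design achieves when the agency drawing it knows the population covariates, but not the nonprobability sample, its selection mechanism or the study variable. For the composite smoothness classes of deep neural network theory, we construct a stratified design and a pseudo-likelihood estimator that learn the sampling score as if from $\sqrt{n_An_B}$ observations, down to a floor depending only on $n_B$. When the score is a $\beta$-smooth function of $t$ linear indices of at least $2\beta+t$ covariates, the minimax rate over all designs and estimators is $(n_An_B)^{-\beta/(4\beta+2t)}+n_B^{-\beta/t}$. For the population mean, with no outcome model, no design improves on $n_B^{-1/2}$ while $n_A\le n_B^{1+t/(2\beta)}$. Beyond that threshold the minimax rate is $(n_An_B)^{-\beta/(4\beta+t)}+n_B^{-1/2-\beta/t}$. All rates hold up to logarithmic factors.

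## Résumé

Nous cherchons le meilleur plan de sondage pour un échantillon de référence de taille $n_B$ destiné à corriger un échantillon non probabiliste de taille $n_A\ge n_B$. Pour les classes de fonctions composées de la théorie des réseaux profonds, un plan stratifié permet d'estimer le score d'échantillonnage comme si l'on disposait de $\sqrt{n_An_B}$ observations, jusqu'à un plancher qui ne dépend que de $n_B$. Pour les modèles à indices multiples comportant assez de covariables, cette vitesse est minimax à des facteurs logarithmiques près. Nous déterminons aussi le seuil à partir duquel la moyenne peut être estimée plus vite qu'en $n_B^{-1/2}$, ainsi que la vitesse minimax au-delà de ce seuil.

## 1 Introduction

Web panels and digital records supply very large samples with unknown selection mechanisms. Correcting them requires information about the population. A statistical agency may hold that information in a register, yet release only a small file, which must serve analysts whose data it has never seen. The value of a large nonprobability sample then depends on how the small file was chosen.

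Three lines of work bear on this problem. The first is calibration (Deville and Särndal, 1992). If the logit of the participation probability is linear in a few known features, their population totals are enough to fit it. This approach does not extend directly to a flexible nonlinear model, whose linear span can be far larger than its statistical complexity.

The second is propensity score adjustment with a reference sample. Chen, Li and Wu (2020) replace the population total in the participation likelihood by a Horvitz–Thompson estimator. Dai et al. (2026) maximize this pseudo-likelihood over deep neural networks (DNNs) and give rates governed by the intrinsic dimension of the score. They take the reference design as given and assume $n_A\asymp n_B\asymp N$, so the roles of the two sample sizes are not separated. Čiginas, Burakauskaitė and Kim (2026) do optimize a probability design, for anticipated variance, but choose it after pilot data have been observed.

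The third is inference with limited communication. For estimating a general bounded expectation from a single message, sending a random sample is essentially optimal (Gopalan et al., 2025). One can do better when the receiver has side information (Wyner and Ziv, 1976). In particular, the error of a random sketch scales with the distance between the two parties' vectors (Mayekar, Suresh and Tyagi, 2021). The closest result to ours is that of Andoni, Malkin and Shekel Nosatzki (2018), who show that larger samples reduce the communication needed to test equality of two discrete distributions. Their trade-off is governed by the alphabet size, which corresponds here to the ambient dimension.

We ask how accurately a nonlinear sampling score and the population mean can be estimated under the best reference design. Our contributions are threefold. First, for every composite class we give a design with effective sample size $\sqrt{n_An_B}$, down to a floor set by the size of the file. Second, we prove that this rate is minimax for multi-index scores, against every way of selecting and weighting the reference units. Third, we find the threshold at which design begins to improve on the root-$n_B$ rate for the mean, and the minimax rate beyond it. The gain arises because the design weights can carry a summary of the population, which the analyst reads as data.

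Section 2 sets up the problem. Section 3 presents the design, the estimators and the theorems. Section 4 illustrates the rates, and Section 5 discusses their limits. The Appendix contains the regularity conditions and proofs.

## 2 Basic set-up

### 2.1 Nonprobability sample and reference file

The population consists of independent copies $(x_i,y_i,R_i)$, $i=1,\dots,N$, of $(x,y,R)$. The covariate $x\in[0,1]^r$ has law $P$, with an unknown density $p$ bounded above and below. The outcome is bounded and is otherwise unrestricted. The nonprobability sample is $S_A=\{i:R_i=1\}$, and the finite population mean is $\mu_y=N^{-1}\sum_iy_i$. Selection is ignorable, and $\pi^A(x)=\Pr(R=1\mid x)$ satisfies
$$
\log\frac{\pi^A(x)}{1-\pi^A(x)}=\log\rho+g_0(x),\qquad \rho=\frac{n_A}{N},\qquad \|g_0\|_\infty\le M. \tag{1}
$$
Here $n_A$ is a known nominal size, with $E|S_A|\asymp n_A$. The offset allows the sampling fraction to vanish.

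A *reference file of size $n_B$* is produced by any rule that uses $x_1,\dots,x_N$ and independent randomness, which may include a public seed. It contains the exact covariates of a set $S_B$ of at most $n_B$ units, together with a string of $O(n_B\log N)$ bits. The string may hold design weights, calibrated weights, stratum labels or published totals. The analyst sees the file, the seed and $\{(x_i,y_i):i\in S_A\}$, without the frame labels $i$. The samples may overlap.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^r)$. For a class $\mathcal G$, define
$$
\mathcal R_g(\mathcal G)=\inf\sup\{E\|\hat g-g_0\|^2\}^{1/2},\qquad
\mathcal R_\mu(\mathcal G)=\inf\sup\{E(\hat\mu-\mu_y)^2\}^{1/2}.
$$
The infimum is over reference files and estimators. The supremum is over laws satisfying Assumptions A1–A2 of the Appendix with $g_0\in\mathcal G$.

### 2.2 Score classes and the commonly used design

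The composite class $\mathcal H$ (Schmidt-Hieber, 2020; Dai et al., 2026) consists of functions $f_q\circ\dots\circ f_0$ with fixed layer dimensions. Each coordinate of $f_i$ depends on at most $\tilde d_i$ arguments and has $\beta_i$-Hölder norm at most $M$. Its usual estimation rate is
$$
\gamma_n=n^{-1/(2+\varsigma)},\qquad \varsigma=\max_i\frac{\tilde d_i}{\beta_i\prod_{k>i}\min(\beta_k,1)}.
$$
The multi-index class $\mathcal I$ consists of functions $f(Wx)$, where $W\in[-1,1]^{t\times r}$ and the link $f$ has $\beta$-Hölder norm at most $M$ on $[-r,r]^t$. It lies in a composite class with $\varsigma=t/\beta$.

**Proposition 1.** *Suppose the reference file is a simple random sample with weights $N/n_B$. Under Assumptions A1–A2 and Condition C1, however large $n_A$ is, the worst-case root mean squared error over $\mathcal I$ is at least $cn_B^{-\beta/(2\beta+t)}$ for every estimator of $g_0$, and at least $cn_B^{-1/2}$ for every estimator of $\mu_y$.*

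## 3 Methodology and asymptotic property

Let $P_N$ be the empirical law of the population covariates, and put
$$
\hat Qf=\frac1{n_A}\sum_{i\in S_A}f(x_i,y_i),\qquad Qf=E\hat Qf,\qquad a_0=\frac{\rho}{\pi^A}=\rho+e^{-g_0}.
$$
For a weight function $a$, write $a\hat Q$ for the measure $v\mapsto\hat Q(av)$ on the covariate space, and similarly $aQ$. Then $a_0Q=P$. We identify a function $u$ with the measure $u\,dx$.

### 3.1 Construction of the reference sample

Fix an accuracy $\delta$, a complexity $H$ and a finite symmetric set $\mathcal V$ of test functions. For a finite measure $\nu$, define its smoothed version
$$
T\nu=\arg\min_{u\in L^2}\Big[\frac H2\|u\|^2+\log\sum_{v\in\mathcal V}\exp\Big\{\frac H\delta\big(\nu v-\langle u,v\rangle\big)\Big\}\Big]. \tag{2}
$$
The minimizer is unique and lies in the span of $\mathcal V$. Relaxed moment matching of this kind is familiar from maximum-entropy estimation (Dudík, Phillips and Schapire, 2007). What we need from it is stability. Although the span may have enormous dimension, $TP_N$ and $T(a_0\hat Q)$ differ in mean square by only $O\{H/(\delta^2n_A)\}$.

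Let $m=\lfloor n_B/(20\log_2N)\rfloor$. The public seed specifies two independent linear maps $\Gamma_1,\Gamma_2$ from the span of $\mathcal V$ to $\mathbb R^m$, with independent $N(0,1/m)$ entries in an orthonormal basis.

> **Algorithm 1: the reference design**
>
> 1. Compute $\Gamma_1TP_N$ and $\Gamma_2TP_N$. Clip their entries to $[-N,N]$ and round to multiples of $N^{-2}$. The resulting vectors $s_1,s_2$ fit in $\lfloor n_B/2\rfloor$ bits.
> 2. Sort the population by its first covariate and cut it into $\lfloor n_B/2\rfloor$ consecutive groups, as equal in size as possible.
> 3. Cut group $j$ into two consecutive strata whose sizes differ by one or two. Put the larger first exactly when bit $j$ is one.
> 4. Draw one unit at random from each stratum. Release its covariates and its design weight, which is the stratum size.

This is a one-per-stratum probability design whose weights differ by at most two. The analyst recovers $s_1,s_2$ by sorting the sample and comparing adjacent weights.

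Given a finite set $\mathcal A$ of candidate weight functions, the analyst computes
$$
\tilde a=\arg\min_{a\in\mathcal A}|s_1-\Gamma_1T(a\hat Q)|,\qquad
\hat Pv=\hat Q(\tilde av)+\{s_2-\Gamma_2T(\tilde a\hat Q)\}\cdot\Gamma_2v, \tag{3}
$$
where $|\cdot|$ is the Euclidean norm. The difference estimator $\hat P$ takes the place of the Horvitz–Thompson estimator.

### 3.2 Estimation of sampling scores

Let $\mathcal G_\delta$ be a finite set of functions bounded by $M$ that approximates the score class to accuracy $\delta$ in $L^2$. Put $b(z)=\rho^{-1}\log(1+\rho e^z)$. Take $\mathcal A=\{\rho+e^{-g}:g\in\mathcal G_\delta\}$, and let $\mathcal V$ consist of
$$
\pm\, b\circ g\quad\text{and}\quad\frac{b\circ g-b\circ g'}{\max(\|g-g'\|,\delta)},\qquad g,g'\in\mathcal G_\delta.
$$
We maximize the pseudo-likelihood of Chen, Li and Wu (2020), with $\hat P$ supplying the population term:
$$
\hat g=\arg\max_{g\in\mathcal G_\delta}\{\hat Qg-\hat P(b\circ g)\}. \tag{4}
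$$
With $\hat a=\rho+e^{-\hat g}$, the weighted mean is $\hat\mu_{\rm IPW}=\hat Q(\hat ay)/\hat Q\hat a$, where $0/0=0$.

### 3.3 Estimation of the population mean

For the class $\mathcal I$, a different choice of $\mathcal V$ gives a faster rate for the mean. Put
$$
\delta=(n_An_B)^{-\beta/(4\beta+t)},\qquad H=\delta^{-t/\beta}.
$$
Let $W_1,\dots,W_J$ be a grid of index matrices with mesh $\delta^{1/\min(\beta,1)}$. Let $E_j$ be the space of piecewise polynomials in $W_jx$, of degree at most $\beta$, on cubes of side $\delta^{1/\beta}$. For a large constant $C_1$, define
$$
B_{jk}=\{f\in E_j+E_k:\|f\|_\infty\le1\},\qquad K_{jk}=\{f\in\delta^{-1}B_{jk}:\|f\|\le C_1\}.
$$
Take a $1/2$-net of each $K_{jk}$ in the norm whose unit ball is $K_{jk}$. Let $\mathcal V$ be the union of these nets and their negatives. Let $\mathcal A$ be a minimal $\delta_0$-net of $\{\rho+e^{-g}:g\in\mathcal I\}$, where $\delta_0=\max(\delta,C_1m^{-\beta/t})$.

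For each unordered pair $\{j,k\}$, including $j=k$, compute
$$
\hat f_{jk}\in\arg\min_{f\in K_{jk}}\sup_{w\in B_{jk}}|\hat Q\{(y-f)w\}|,\qquad \hat\mu_{jk}=\hat P\hat f_{jk}.
$$
We combine these by pairwise comparison, in the spirit of Cai and Low (2004):
$$
\hat\jmath=\arg\min_j\max_k|\hat\mu_{jk}-\hat\mu_{jj}|,\qquad \hat\mu=\hat\mu_{\hat\jmath\hat\jmath}\ \text{ clipped to }[-1,1]. \tag{5}
$$
The outcome regression need not be close to any of the spaces $E_j+E_k$.

### 3.4 Asymptotic property

Write $\ell=\log N$, and $u\approx v$ if $\ell^{-C}\le u/v\le\ell^C$. Constants $c,C$, and those implicit in $\lesssim$, depend only on the fixed model parameters. Throughout, $N$ is sufficiently large.

**Theorem 1 (Convergence rate of $\hat g$ and $\hat\mu_{\rm IPW}$).** *Assume A1–A2 and C1. Suppose $g_0$ is within $\delta<1$ of $\mathcal G_\delta$, and*
$$
\max(\ell,\log|\mathcal G_\delta|)\le H\le\min(\delta^2n_A,cm)
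$$
*for a small constant $c$. Under Algorithm 1,*
$$
E\|\hat g-g_0\|^2+E(\hat\mu_{\rm IPW}-\mu_y)^2\lesssim\delta^2+\frac{H^2}{\delta^2n_Am}.
$$
*In particular, for every composite class,*
$$
\mathcal R_g(\mathcal H)\lesssim\gamma_{\sqrt{n_Am}}+m^{-1/\varsigma},\qquad m\asymp n_B/\log N.
$$

The two terms in the first bound balance at $\delta^2=H/\sqrt{n_Am}$. This is the usual entropy equation with the geometric mean as the sample size.

**Theorem 2 (Minimax rate for the sampling score).** *Under A1–A2, B1 and C1,*
$$
\mathcal R_g(\mathcal I)\approx(n_An_B)^{-\beta/(4\beta+2t)}+n_B^{-\beta/t}.
$$
*The same holds for every composite class that contains $\mathcal I$ and has $\varsigma=t/\beta$.*

**Theorem 3 (Minimax rate for the mean).** *Assume A1–A2, B1 and C1.*

*(a) If $n_A\le n_B^{1+t/(2\beta)}$, then $\mathcal R_\mu(\mathcal I)\ge\ell^{-C}n_B^{-1/2}$.*

*(b) If $n_A\ge n_B^{1+t/(2\beta)}$, then*
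$$
\mathcal R_\mu(\mathcal I)\approx(n_An_B)^{-\beta/(4\beta+t)}+n_B^{-1/2-\beta/t},
$$
*and Algorithm 1 with the estimator (5) attains this rate.*

## 4 Illustration

Consider a twice differentiable single-index score with at least five covariates, so that $\beta=2$ and $t=1$. Let $n_A=n_B^\lambda$. Table 1 gives the exponent $e$ in the error $n_B^{-e}$. The entries are computed from the results above.

**Table 1.** Error exponents; larger is better.

| Reference design | $\lambda$ | Score | Mean |
|---|---|---|---|
| Simple random sample | any | at most 0.40 | at most 0.50 |
| Optimal | 1 | 0.40 | at most 0.50 |
| Optimal | 1.25 | 0.45 | 0.50 |
| Optimal | 2 | 0.60 | 0.67 |
| Optimal | 3 | 0.80 | 0.89 |

Design improves the rate for the score as soon as $\lambda>1$. It takes the mean past the root-$n_B$ rate only when $\lambda>5/4$.

## 5 Concluding remarks and discussion

With a simple random reference sample, additional nonprobability observations cannot overcome the limit set by $n_B$. With an optimal reference file, the two sizes enter through their product until the floor is reached. No smoothness of the covariate density or of the outcome regression is needed.

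These results describe statistical limits, and the procedures are not computationally efficient because $\mathcal V$ is exponentially large. The agency must know the population covariates, the score class and the nominal size $n_A$. Algorithm 1 uses the weights as a code, so later weight adjustments would destroy the gain. Publishing $s_1,s_2$ alongside the sample avoids this.

Three points remain open. We have not determined the logarithmic factors. For $r<2\beta+t$, the upper bounds remain valid but we do not claim that they are sharp. In the range of Theorem 3(a), we prove only the lower bound.

## A Appendix

Lemmas 1–2 support the upper bounds, and Lemmas 3–5 the lower bounds. The proofs of the theorems follow them.

### A1 Regularity conditions

**Assumption A1.** The triples $(x_i,y_i,R_i)$ are independent and identically distributed, $|y|\le1$, $R$ and $y$ are independent given $x$, and (1) holds.

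**Assumption A2.** For a fixed $\kappa>1$, we have $\kappa^{-1}\le p\le\kappa$.

**Assumption B1.** The fixed dimensions satisfy $r\ge2\beta+t$.

**Condition C1.** For a fixed $L$, we have $n_B\le n_A\le N/2$ and $N\le n_B^L$.

**Condition C2.** We have $0<\delta<1$ and $\ell\le H\le\delta^2n_A$. Each $v\in\mathcal V$ satisfies $\|v\|\lesssim1$ and $\|v\|_\infty\lesssim1/\delta$. The functions in $\mathcal A$ are nonnegative and uniformly bounded. Finally, $\log|\mathcal V|+\log|\mathcal A|\lesssim H$, and $\log|\mathcal A|\le cm$ for a small $c$.

Assumption B1 is used only for lower bounds. Condition C2 concerns tuning and is verified for each estimator below.

### A2 Lemma 1 and proof

Write $|\nu|_{\mathcal V}=\max_{v\in\mathcal V}|\nu v|$.

**Lemma 1.** *Assume A1–A2 and C1–C2.*

*(i) Fix at most $e^{CH}$ functions $f(x,y)$ with $Ef^2\lesssim1$ and $\|f\|_\infty\lesssim1/\delta$. With probability at least $1-1/N$, all of them satisfy $|(\hat Q-Q)f|\lesssim\delta$. The same holds for $P_N-P$ and functions of $x$.*

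*(ii) For every finite measure $\nu$ and $q\in L^2$,*
$$
\tfrac12\|T\nu\|^2+\delta^{-1}|\nu-T\nu|_{\mathcal V}\le\tfrac12\|q\|^2+\delta^{-1}|\nu-q|_{\mathcal V}+C.
$$

*(iii) For $a\in\mathcal A$, the difference $\Delta_a=TP_N-T(a\hat Q)$ satisfies*
$$
E\|\Delta_a\|^2\lesssim\|a-a_0\|^2+\frac{H}{\delta^2n_A}.
$$

*Proof.* Put $\lambda=H/\delta$. The variable $\hat Qf$ is a sum of independent terms bounded by $C/(\delta n_A)$, with total variance at most $C/n_A$. Since $H\le\delta^2n_A$, each term multiplied by $\lambda$ is bounded. The inequality $e^z\le1+z+Cz^2$ for bounded $z$ gives
$$
\log E\exp\{\pm\lambda(\hat Q-Q)f\}\lesssim\lambda^2/n_A\le H. \tag{A1}
$$
The same argument applies to $P_N$. Markov's inequality and a union bound prove (i).

For (ii), compare the objective in (2) at $T\nu$ and at $q$. The logarithm of a sum of exponentials lies between the largest exponent and that exponent plus $\log|\mathcal V|$. Dividing by $H$ gives the claim.

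For (iii), let $u=T\nu$. Stationarity gives
$$
u=\delta^{-1}\sum_v\theta_vv,\qquad \theta_v\propto\exp\{\lambda(\nu v-\langle u,v\rangle)\},\qquad \sum_v\theta_v=1.
$$
Define $u',\theta'$ in the same way from $\nu'$, and put $e_v=(\nu'-\nu)v$. Multiply $\log\theta'_v-\log\theta_v$ by $\theta'_v-\theta_v$ and sum over $v$. This yields
$$
H\|u'-u\|^2+{\rm KL}(\theta'\|\theta)+{\rm KL}(\theta\|\theta')=\lambda\sum_v(\theta'_v-\theta_v)e_v. \tag{A2}
$$
If $\nu,\nu'$ have densities $q,q'\in L^2$, the right side equals $H\langle u'-u,q'-q\rangle$. Hence
$$
\|Tq'-Tq\|\le\|q'-q\|. \tag{A3}
$$
In general, (A2) and the Gibbs variational inequality give
$$
H\|u'-u\|^2\le\log\sum_v\theta_ve^{\lambda e_v}-\lambda\sum_v\theta_ve_v.
$$
Take $(\nu,\nu')=(aQ,a\hat Q)$ or $(P,P_N)$. Then $\theta$ is deterministic and $Ee_v=0$. Jensen's inequality and (A1) give
$$
E\|u'-u\|^2\lesssim\frac{\lambda^2}{Hn_A}=\frac{H}{\delta^2n_A}.
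$$
Finally, $aQ$ has density $ap/a_0$, so (A3) gives $\|T(aQ)-TP\|\lesssim\|a-a_0\|$. The triangle inequality proves (iii). ∎

### A3 Lemma 2 and proof

**Lemma 2.** *Assume A1–A2 and C1–C2. Let $\mathcal F\subset2\,{\rm conv}\,\mathcal V$ be a finite set, which may depend on the population and on $S_A$. Suppose $\log|\mathcal F|\lesssim h$, where $\ell\le h\lesssim m$. Outside an event of probability $O(1/N)$,*
$$
\max_{v\in\mathcal F}|\hat Pv-Pv|\le e_N,
$$
*where the random variable $e_N$ satisfies*
$$
Ee_N^2\lesssim\delta^2+\frac hm\Big\{\min_{a\in\mathcal A}\|a-a_0\|^2+\frac H{\delta^2n_A}\Big\}.
$$

*Proof.* Each statement below holds outside an event of probability $O(1/N)$. Apply Lemma 1(i) to the functions $av$ and $v$. Then apply Lemma 1(ii) with $q=ap/a_0$ and $q=p$. We obtain $\|TP_N\|\lesssim1$ and
$$
\max_{a\in\mathcal A}|a\hat Q+\Delta_a-P|_{\mathcal V}\lesssim\delta. \tag{A4}
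$$

We use the Gaussian form of the Johnson–Lindenstrauss (1984) inequality. For fixed $u,v$ and $1\le z\lesssim m$, with probability at least $1-2e^{-z}$,
$$
|\Gamma_iu\cdot\Gamma_iv-\langle u,v\rangle|\le C\sqrt{z/m}\,\|u\|\|v\|. \tag{A5}
$$
It shows first that no clipping occurs, so $|s_i-\Gamma_iTP_N|\le1/N$.

Since $\log|\mathcal A|\le cm$, a union bound shows that $\Gamma_1$ preserves every $\|\Delta_a\|$ within a factor in $[1/2,3/2]$. Let $a^*$ be the element of $\mathcal A$ nearest to $a_0$. The definition of $\tilde a$ gives $\|\Delta_{\tilde a}\|\le3\|\Delta_{a^*}\|+4/N$.

Now condition on the population, $S_A$ and $\Gamma_1$. These determine $\tilde a$ and $\mathcal F$ and are independent of $\Gamma_2$. By (A5), for all $v\in\mathcal F$ we have $|\Gamma_2v|\lesssim1$ and
$$
|\hat Pv-\hat Q(\tilde av)-\langle\Delta_{\tilde a},v\rangle|\lesssim\sqrt{h/m}\,\|\Delta_{\tilde a}\|+1/N.
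$$
By (A4), we may take $e_N=C\delta+C\sqrt{h/m}\,\|\Delta_{a^*}\|$. Lemma 1(iii) bounds its second moment. ∎

### A4 Lemma 3 and proof

The lower bounds are proved in a Poisson model, which we describe first. Put $\rho'=\rho/(1+\rho)\le1/3$ and $c_0=\frac12\min(\log\kappa,1/4)$.

Given functions $Z$ and $F$, generate points $(x,\text{time})$ in $[0,1]^r\times[0,1]$ with Poisson intensity $2Ne^{Z(x)}$. Each point participates independently with probability $\rho'e^{F(x)}$. The corresponding score is $g_0=\Psi\circ F$, where
$$
\Psi(z)=z+\log\frac{1-\rho'}{1-\rho'e^z}.
$$
The inverse of $\Psi$ is 1-Lipschitz, so an estimator of $g_0$ gives an equally accurate estimator of $F$.

Call $(Z,F)$ *admissible* if $\|Z\|_\infty,\|F\|_\infty\le c_0$ and $\Psi\circ F\in\mathcal I$. We have $\Psi(0)=0$, and the derivatives of $\Psi$ on $[-c_0,c_0]$ are bounded uniformly in $\rho$. Thus $\Psi\circ F\in\mathcal I$ whenever $F$ is a multi-index function whose link has sufficiently small Hölder norm.

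For admissible $(Z,F)$, the first $N$ points in time order form a population with density $e^Z/\int e^Z$, which satisfies A2. Run any reference rule on this population. Append to its file a multiple of $N^{-3}$ separating the $N$th arrival from the next, and call the result $B$. Let $Y$ consist of the covariates and times of all participants, together with all the randomness used by the agency. From $(Y,B)$ the analyst can discard late participants and run the original estimator.

This construction fails with probability $O(1/N)$, on an event determined by the arrival times. In that case let the file be empty. Estimators may be clipped, so the maximal mean squared error in the Poisson model exceeds the original one by at most $O(1/N)$.

For the mean, we also have $\mathcal R_\mu\gtrsim N^{-1/2}$. To see this, take $g_0=0$ and let the $y_i$ be independent fair signs, of which a constant fraction are unobserved. Since $E(\mu_y-Ey)^2\le1/N$, it suffices to bound the Poisson risk for $\mu=Ey$ from below.

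Partition the cube into $D\le N^C$ cells. Let $(Z,F)$ be random, with independent parameters on different cells. Let $\Omega_j$ contain the parameters of cell $j$ and its points, with their times and participation indicators. Let $\tau_j$ be the total variation distance between the laws of $\Omega_j$ given $(Y,B)$ and given $Y$.

**Lemma 3.** *For every reference rule, $\sum_jE\tau_j^2\lesssim n_B\ell$.*

*Proof.* Condition on $Y$. The $\Omega_j$ remain independent, because $Y$ consists of a separate function of each $\Omega_j$ and independent randomness.

Let $\Lambda$ record the bit string, the cutoff, and the cell and within-cell arrival rank of each unit of $S_B$. It is a function of $(\Omega_j)_j$ taking at most $e^{Cn_B\ell}$ values. It identifies a set $\mathcal C$ of at most $n_B$ cells, and $B$ is a function of $(\Lambda,\Omega_{\mathcal C})$. By convexity, we may replace $B$ by this pair.

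Given $\Lambda=z$, the law of $(\Omega_j)_j$ has divergence $-\log\Pr(\Lambda=z\mid Y)$ from the product law. Use the chain rule, followed by superadditivity of divergence from a product law. Averaging over $\Lambda$ gives
$$
E\sum_{j\notin\mathcal C}{\rm KL}\big(\mathcal L(\Omega_j\mid Y,\Lambda,\Omega_{\mathcal C})\,\big\|\,\mathcal L(\Omega_j\mid Y)\big)\lesssim n_B\ell.
$$
Pinsker's inequality handles these cells. Each cell in $\mathcal C$ contributes at most one. ∎

### A5 Lemma 4 and proof

Fix a positive integer $\omega\le N^C$ and let $\omega'=\lceil\omega^{2\beta/(r-t)}\rceil$. By B1, $\omega'\le\omega$. Write $x=(x^{(1)},\dots,x^{(t)},x')$. For
$$
k\in\mathcal K=\{\omega+1,\dots,2\omega\}^t,\qquad \alpha\in\mathcal J=\{1/\omega,\dots,\omega'/\omega\}^{r-t},
$$
define
$$
W_\alpha x=(x^{(1)}+\alpha\cdot x',x^{(2)},\dots,x^{(t)}),\qquad v_{\alpha k}(x)=\cos(2\pi k\cdot W_\alpha x).
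$$
For fixed $\alpha$, these functions are orthogonal, with integral zero and squared norm $1/2$.

Use cells of side $1/(4\omega)$ in the first $t$ coordinates and $1/(4\omega')$ in the others. Their number is
$$
D=4^r|\mathcal K||\mathcal J|\asymp\omega^{2\beta+t}.
$$
On cell $j$, with lower corner $o_j$, use rescaled coordinates $\zeta\in[0,1]^r$. For a multi-index $\mathbf n$, let $\phi_{j\mathbf n}$ equal $\zeta^{\mathbf n}$ on that cell and zero elsewhere. With $\xi=(k,k_1\alpha)$, Taylor expansion gives
$$
v_{\alpha k}={\rm Re}\sum_{\mathbf n}b_{\mathbf n}(\xi)\sum_je^{2\pi i\xi\cdot o_j}\phi_{j\mathbf n},\qquad |b_{\mathbf n}(\xi)|\le\frac{\pi^{|\mathbf n|}}{\mathbf n!}. \tag{A6}
$$

Introduce the random background
$$
Z^0=c_1\sum_{j,\mathbf n}2^{-|\mathbf n|}z_{j\mathbf n}\phi_{j\mathbf n},\qquad c_1=2^{-r-1}c_0.
$$
The $z_{j\mathbf n}$ are independent, with density $\chi(z)\propto\exp\{-1/(1-z^2)\}$ on $(-1,1)$. Thus $\|Z^0\|_\infty\le c_0/2$. Let $\mathsf P_{G,F}$ be the law of $(Y,B)$ when $Z=Z^0+G$, averaged over $Z^0$.

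The next lemma bounds the trace of a Fisher information by the message length, an idea used by Barnes, Han and Özgür (2020). Here the bound must allow side information and must not depend on $F$.

**Lemma 4.** *For each $G$ with $\|G\|_\infty<c_0/2$, there is a nonnegative quadratic form $I_G$ on the span of the $v_{\alpha k}$ such that*
$$
\sum_{\alpha,k}I_G(v_{\alpha k})\lesssim(D+n_A)n_B\ell^5.
$$
*For every $F$ with $\|F\|_\infty<c_0$, every $v$ in this span and every event $\mathcal E$,*
$$
\Big|\frac d{ds}\mathsf P_{G+sv,F-sv}(\mathcal E)\Big|_{s=0}\le I_G(v)^{1/2}.
$$

*Proof.* **Step 1: removing $F$.** Put $\bar\pi=3\rho'/2\le1/2$. Participation with probability $\rho'e^{F-sv}$ can be generated in two stages. First select with probability $\bar\pi e^{-sv}$, and then retain with probability $2e^F/3\le1$. The second stage does not depend on $s$. Hence
$$
\mathsf P_{G+sv,F-sv}(\mathcal E)=\bar E_s\psi(Y,B)
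$$
for a fixed $\psi$ with values in $[0,1]$. Here $\bar E_s$ refers to $Z=Z^0+G+sv$ and participation probability $\bar\pi e^{-sv}$. Write $\bar E=\bar E_0$.

**Step 2: the derivative.** Let $v=\sum v_{j\mathbf n}\phi_{j\mathbf n}$ with $\sum2^{|\mathbf n|}|v_{j\mathbf n}|<\infty$. This covers each $\phi_{j\mathbf n}$ and, by (A6), each $v_{\alpha k}$.

Adding $sv$ to $G$ amounts to translating $z_{j\mathbf n}$ by $s2^{|\mathbf n|}v_{j\mathbf n}/c_1$. The translations are summable and $\chi$ is smooth with compact support, so the product law is continuously differentiable in total variation. Given the points, the participation likelihood is smooth, with score bounded by a multiple of their number. We may therefore differentiate to obtain
$$
\frac d{ds}\bar E_s\psi\Big|_{s=0}=\bar E(\psi S_v),
$$
where
$$
S_v=-\frac1{c_1}\sum_{j,\mathbf n}2^{|\mathbf n|}v_{j\mathbf n}\frac{\chi'}{\chi}(z_{j\mathbf n})-\sum_i\frac{R_i-\bar\pi}{1-\bar\pi}v(x_i).
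$$
The intensity of the participants does not depend on $s$. The derivative therefore vanishes whenever $\psi$ depends only on $Y$, so $\bar E(S_v\mid Y)=0$.

Define $\Xi(v)=\bar E(S_v\mid Y,B)$ and $I_G(v)=\bar E\,\Xi(v)^2$. The derivative bound follows from the Cauchy–Schwarz inequality.

**Step 3: one cell.** The variable $U=2^{-|\mathbf n|}S_{\phi_{j\mathbf n}}$ is a function of $\Omega_j$. We have
$$
|\chi'/\chi|(z)\le2(1-z^2)^{-2},\qquad \Pr\{(1-z^2)^{-1}>u\}\lesssim e^{-u}.
$$
Given $Z^0$, the sum over points is a centred compound Poisson variable, with jumps at most one and variance $O(n_A/D)$. By Bernstein's inequality,
$$
\bar E[U^2\mathbf 1\{|U|>K\}]\le1/D\qquad\text{for }K=C(1+n_A/D)^{1/2}\ell^2.
$$
Split $U$ at level $K$ in the difference $\bar E(U\mid Y,B)-\bar E(U\mid Y)$. The bounded part contributes at most $2K\tau_j$ in absolute value. The remainder has second moment at most $1/D$. Lemma 3 gives
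$$
\sum_j\bar E\,\Xi(\phi_{j\mathbf n})^2\lesssim4^{|\mathbf n|}(1+n_A/D)n_B\ell^5. \tag{A7}
$$

**Step 4: summing over frequencies.** The large sieve inequality (Montgomery and Vaughan, 1973) states that, for points $\theta$ separated by at least $d$ modulo one,
$$
\sum_\theta\Big|\sum_{l=0}^{n-1}w_le^{2\pi il\theta}\Big|^2\le(n+d^{-1})\sum_l|w_l|^2.
$$
For fixed $k$, apply it in each of the last $r-t$ coordinates with $n=d^{-1}=4\omega'$. Then apply it in the first $t$ coordinates with $n=d^{-1}=4\omega$. In each case the points lie in $(0,1/2]$ and have the required separation. We obtain
$$
\sum_\xi\Big|\sum_jw_je^{2\pi i\xi\cdot o_j}\Big|^2\le2^rD\sum_j|w_j|^2.
$$
By (A6) and the Cauchy–Schwarz inequality,
$$
\sum_{\alpha,k}\Xi(v_{\alpha k})^2\lesssim D\sum_{\mathbf n}\frac{\pi^{|\mathbf n|}}{\mathbf n!}\sum_j\Xi(\phi_{j\mathbf n})^2.
$$
Take expectations and use (A7). The series $\sum_{\mathbf n}(4\pi)^{|\mathbf n|}/\mathbf n!$ converges. ∎

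### A6 Lemma 5 and proof

Put $\sigma^2=\ell^{-6}/D$. For an array $\eta$ and $\alpha\in\mathcal J$, define
$$
G_\eta=\sigma\sum_{\alpha',k}\eta_{\alpha'k}v_{\alpha'k},\qquad F_{\eta,\alpha}=-\sigma\sum_k\eta_{\alpha k}v_{\alpha k},\qquad \mathsf P_{\eta,\alpha}=\mathsf P_{G_\eta,F_{\eta,\alpha}}.
$$
The population varies along every index, and selection hides the variation along index $\alpha$. The agency does not know which index is hidden.

Let $\eta$ have independent standard normal entries. Independently, draw $\alpha$ uniformly and draw a uniform subset $\mathcal S\subset\mathcal K$ of size $h$. Form $\eta'$ by independently resampling the entries $\eta_{\alpha k}$ with $k\in\mathcal S$.

**Lemma 5.** *There is an event $\mathcal O$ of probability $1-o(1)$ on which both parameter choices are admissible for every $Z^0$, and*
$$
E\big[\mathbf 1_{\mathcal O}\,{\rm TV}(\mathsf P_{\eta,\alpha},\mathsf P_{\eta',\alpha})\big]\lesssim\Big\{\frac{h\,n_B(D+n_A)}{D^2\ell}\Big\}^{1/2}.
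$$

*Proof.* We use the Gaussian rotation of Maurey and Pisier (Pisier, 1986). For $0\le s\le\pi/2$, let $\eta(s)$ equal $\eta\cos s+\eta'\sin s$ on the resampled entries and $\eta$ elsewhere.

A sum of $K$ of our cosines with independent standard normal coefficients has supremum $O(\sqrt{K\ell})$ with probability $1-o(1)$. This follows from the Gaussian tail bound on a grid of mesh $N^{-C}$. Along the path, each of $G$ and $F$ is a bounded combination of three such sums. Hence, on an event $\mathcal O$ of probability $1-o(1)$, uniformly in $s$,
$$
\|G_{\eta(s)}\|_\infty\lesssim\sigma\sqrt{D\ell}=o(1),\qquad \|F_{\eta(s),\alpha}\|_\infty\lesssim\sigma\sqrt{\omega^t\ell}.
$$
The link of $F$ is a trigonometric polynomial of degree $2\omega$ in each variable. By Bernstein's inequality for such polynomials, its Hölder norm is $O(\sigma\omega^\beta\sqrt{\omega^t\ell})=o(1)$. This proves admissibility.

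Along the path,
$$
\dot G=-\dot F=\sigma\sum_{k\in\mathcal S}\dot\eta_{\alpha k}(s)v_{\alpha k}.
$$
For each $s$, the array $\eta(s)$ is independent of $(\alpha,\mathcal S,\dot\eta(s))$, and the resampled entries of $\dot\eta(s)$ are independent standard normals. Set $I_G=0$ when $\|G\|_\infty\ge c_0/2$. Lemma 4 gives
$$
EI_{G_{\eta(s)}}(\dot G)=\frac{\sigma^2h}{|\mathcal K||\mathcal J|}E\sum_{\alpha,k}I_{G_{\eta(s)}}(v_{\alpha k})\lesssim\frac{h\,n_B(D+n_A)}{D^2\ell}.
$$
On $\mathcal O$, the total variation distance is at most $\int_0^{\pi/2}I_{G_{\eta(s)}}(\dot G)^{1/2}ds$. Jensen's inequality completes the proof. ∎

We will combine Lemma 5 with Le Cam's inequality. For any estimator $\hat z$, real numbers $z,z'$ and laws $\mathsf P,\mathsf P'$,
$$
E_{\mathsf P}(\hat z-z)^2+E_{\mathsf P'}(\hat z-z')^2\ge\tfrac12(z-z')^2\{1-{\rm TV}(\mathsf P,\mathsf P')\}. \tag{A8}
$$

### A7 Proof of Theorem 1

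On $[-M,M]$, the functions $b$ and $b'$ are bounded and $b''\asymp1$, uniformly in $\rho$. Thus Condition C2 holds. Put $\Phi(g)=Qg-P(b\circ g)$. Since $b'(g_0)=1/a_0$, Taylor's theorem gives
$$
\Phi(g_0)-\Phi(g)\asymp\|g-g_0\|^2.
$$
Let $\hat\Phi$ be the criterion in (4). Apply Lemma 2 with $\mathcal F=\mathcal V$ and $h=H$, and apply Lemma 1(i) to the functions $(g-g')/\max(\|g-g'\|,\delta)$. Outside an event of probability $O(1/N)$, for all $g,g'\in\mathcal G_\delta$,
$$
|(\hat\Phi-\Phi)(g)-(\hat\Phi-\Phi)(g')|\le(C\delta+e_N)\max(\|g-g'\|,\delta).
$$
Choose $g^*\in\mathcal G_\delta$ within $\delta$ of $g_0$. From $\hat\Phi(\hat g)\ge\hat\Phi(g^*)$ we obtain
$$
\|\hat g-g_0\|^2\lesssim\delta^2+(\delta+e_N)(\|\hat g-g_0\|+\delta).
$$
Hence $\|\hat g-g_0\|\lesssim\delta+e_N$. Lemma 2 gives $Ee_N^2\lesssim\delta^2+H^2/(\delta^2n_Am)$. The exceptional event contributes $O(1/N)=O(\delta^2)$.

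For the weighted mean, apply Lemma 1(i) to $a$ and $ay$, $a\in\mathcal A$. Since $|\hat\mu_{\rm IPW}|\le1$,
$$
|\hat\mu_{\rm IPW}-Ey|\le|\hat Q(\hat ay)-Ey|+|\hat Q\hat a-1|\lesssim\delta+\|\hat g-g_0\|.
$$
Replacing $Ey$ by $\mu_y$ costs $O(1/N)$ in mean square.

Finally, a $\beta$-Hölder ball in $d$ variables has sup-norm entropy $O(\epsilon^{-d/\beta})$. Cover layer $i$ of $\mathcal H$ to accuracy $c\delta^{1/\prod_{k>i}\min(\beta_k,1)}$. This gives a $\delta$-net of log-size $H=O(\delta^{-\varsigma})$. The choice
$$
\delta=C\{(n_Am)^{-1/(4+2\varsigma)}+m^{-1/\varsigma}\}
$$
meets the conditions on $H$ and gives the stated rate. ∎

### A8 Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, take $y=0$, and let $\mathcal R$ be the maximal root mean squared error of an estimator $\hat F$ in the Poisson model.

**The first term.** Take $\omega=\lceil(n_An_B)^{1/(4\beta+2t)}\rceil$, so that $D\asymp\sqrt{n_An_B}\le n_A$. Apply Lemma 5 with $h=1$ and $\mathcal S=\{k\}$. Its bound is $O(\ell^{-1/2})$.

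Put $\hat\eta_k=-2\langle\hat F,v_{\alpha k}\rangle/\sigma$. Bessel's inequality gives
$$
\|\hat F-F_{\eta,\alpha}\|^2\ge\frac{\sigma^2}2\sum_k(\hat\eta_k-\eta_{\alpha k})^2.
$$
Apply (A8) to $\hat\eta_k$ under $\mathsf P_{\eta,\alpha}$ and $\mathsf P_{\eta',\alpha}$, multiply by $\mathbf 1_{\mathcal O}$, and average. By Lemma 5 and the Cauchy–Schwarz inequality, the right side tends to one.

In each term on the left, bound $\mathbf 1_{\mathcal O}$ by the indicator that the relevant endpoint is admissible. Each of $(\eta,\alpha)$ and $(\eta',\alpha)$ is independent of the uniform index $k$. The left side is therefore at most $4\mathcal R^2/(\sigma^2\omega^t)$. Hence
$$
\mathcal R^2\gtrsim\sigma^2\omega^t\asymp\ell^{-6}(n_An_B)^{-\beta/(2\beta+t)}.
$$
This is of larger order than $1/N$, so the Poissonization error is negligible.

**The second term.** Now take $\omega=\lceil(n_B\ell^2)^{1/t}\rceil$, and partition only the first $t$ coordinates, into $D=\omega^t$ cells. Let $\varphi$ be a nonzero smooth function supported inside $[0,1]^t$, odd about its centre, with $|\varphi|\le1$. Let $\varphi_j$ be its copy on cell $j$. With independent fair signs $\epsilon_j$, put
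$$
F=\sigma\sum_j\epsilon_j\varphi_j,\qquad Z=-F,\qquad \sigma=\omega^{-\beta}/\ell. \tag{A9}
$$
These parameters are admissible. The participants have constant intensity, so $Y$ is independent of the signs. Thus $|E(\epsilon_j\mid Y,B)|\le2\tau_j$, and Lemma 3 gives
$$
\sum_jE\,{\rm Var}(\epsilon_j\mid Y,B)\ge D-Cn_B\ell\ge D/2. \tag{A10}
$$
Since $\|\varphi_j\|^2\asymp1/D$, the Bayes risk for $F$ is at least $c\sigma^2\ge\ell^{-C}n_B^{-2\beta/t}$. ∎

### A9 Proof of Theorem 3

**Upper bound in (b).** The choices in Section 3.3 give $H=\delta^4n_An_B$. Hence $H\le\delta^2n_A$ is equivalent to $n_A\ge n_B^{1+t/(2\beta)}$.

We have $J\le N^C$ and $\dim(E_j+E_k)\lesssim H$. A symmetric convex body of dimension $d$ has a $1/2$-net of at most $5^d$ points in its own norm, and lies in twice the convex hull of that net. Also $\log|\mathcal A|\lesssim\delta_0^{-t/\beta}+\ell$. Thus Condition C2 holds for large $C_1$, and $K_{jk}\subset2\,{\rm conv}\,\mathcal V$.

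Let $f_{jk}$ minimize $Q(y-f)^2$ over $\delta^{-1}B_{jk}$. Comparison with $f=0$ gives $Qf_{jk}^2\le4Qy^2$, so $f_{jk}\in K_{jk}$ for large $C_1$. For $w\in B_{jk}$, the optimality inequality at the feasible points $\pm w/\delta$ gives
$$
|Q\{(y-f_{jk})w\}|\le\delta\,Q\{(y-f_{jk})f_{jk}\}\lesssim\delta.
$$
Apply Lemma 1(i) to $yw$ and $fw$, with $w$ and $f$ in $1/2$-nets of $B_{jk}$ and $K_{jk}$. By linearity in each argument, outside an event of probability $O(1/N)$,
$$
\max_{j,k}\ \sup_{f\in K_{jk},\,w\in B_{jk}}|(\hat Q-Q)\{(y-f)w\}|\lesssim\delta.
$$
The definition of $\hat f_{jk}$ now implies
$$
\sup_{w\in B_{jk}}|Q\{(y-\hat f_{jk})w\}|\lesssim\delta. \tag{A11}
$$

The weight $a_0$ is a multi-index function with a $\beta$-Hölder link. Rounding its index matrix and using Taylor polynomials gives $j^*$ and $a^\circ\in E_{j^*}$ with $\|a^\circ-a_0\|_\infty\lesssim\delta$. In particular, $a^\circ\in CB_{j^*k}$ for every $k$. By (A11),
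$$
|\mu-P\hat f_{j^*k}|=|Q\{a_0(y-\hat f_{j^*k})\}|\lesssim\delta.
$$
Apply Lemma 2 to the functions $\hat f_{jk}$ with $h=\ell$. We obtain $|\hat\mu_{j^*k}-\mu|\le e:=C\delta+e_N$ for all $k$.

The criterion in (5) is then at most $2e$ at $j^*$, and hence also at $\hat\jmath$. Therefore
$$
|\hat\mu-\mu|\le|\hat\mu_{\hat\jmath\hat\jmath}-\hat\mu_{\hat\jmath j^*}|+|\hat\mu_{\hat\jmath j^*}-\mu|\le3e.
$$
It follows that
$$
E(\hat\mu-\mu_y)^2\lesssim\delta^2+\frac\ell m(\delta_0^2+\delta^2n_B)\le\ell^C\big(\delta^2+n_B^{-1-2\beta/t}\big).
$$

**Lower bound in (a), and the first term in (b).** Put
$$
\varepsilon=\min\{n_B^{-1/2},(n_An_B)^{-\beta/(4\beta+t)}\},\qquad \omega=\lceil\varepsilon^{-1/\beta}\rceil.
$$
Apply Lemma 5 with $h=\omega^t$. Here $D\asymp\varepsilon^{-2-t/\beta}$, so the square of its bound is of order
$$
\ell^{-1}(\varepsilon^2n_B+\varepsilon^{4+t/\beta}n_An_B)\le2/\ell.
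$$
Let $d=G_{\eta'}-G_\eta$. With probability $1-o(1)$,
$$
\|d\|^2\asymp\sigma^2\omega^t,\qquad \|d\|_\infty\lesssim\sigma\sqrt{\omega^t\ell}.
$$
Fix a realization in $\mathcal O$ with these properties and with total variation distance at most $1/2$. In both models take $y=d(x)/\|d\|_\infty$. The outcomes then add no information to $(Y,B)$.

Write $\mu(Z)=\int ye^Z/\int e^Z$. For $0\le u\le1$,
$$
\frac{\partial}{\partial u}\mu(Z^0+G_\eta+ud)=\frac{{\rm Var}_u(d)}{\|d\|_\infty}\ge\frac{\|d\|^2}{\kappa\|d\|_\infty}.
$$
The inequality holds because the density is at least $1/\kappa$ and $\int d=0$. Thus the averages of $\mu$ over $Z^0$ in the two models differ by at least $c\sigma\sqrt{\omega^t/\ell}\asymp\varepsilon\ell^{-7/2}$.

Changing $Z^0$ on one cell changes $\mu$ by $O(1/D)$. By the Efron–Stein inequality, $\mu$ has variance $O(1/D)$ in each model. Let $\mathcal R$ now denote the maximal Poisson root mean squared error for $\mu$. Applying (A8) to the two averages gives
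$$
\mathcal R+CD^{-1/2}\gtrsim\varepsilon\ell^{-7/2}.
$$
The term $D^{-1/2}\asymp\varepsilon^{1+t/(2\beta)}$ is negligible by C1. Hence $\mathcal R\gtrsim\varepsilon\ell^{-7/2}$.

**The second term in (b).** Use the construction (A9), with $y=\sum_j\epsilon'_j\varphi_j(x)$. Here the $\epsilon'_j$ are further independent fair signs, revealed to the analyst. By the oddness of $\varphi$, the integral $\int e^Z$ does not depend on the signs, and
$$
\mu=-\frac{\sigma'}D\sum_j\epsilon_j\epsilon'_j
$$
for a constant $\sigma'\asymp\sigma$. The agency does not see $y$, so $\epsilon'$ is independent of $(\epsilon,Y,B)$. Averaging over $\epsilon'$ removes the posterior covariances. By (A10),
$$
E\,{\rm Var}(\mu\mid Y,B,\epsilon')=\frac{\sigma'^2}{D^2}\sum_jE\,{\rm Var}(\epsilon_j\mid Y,B)\gtrsim\frac{\sigma^2}D\ge\ell^{-C}n_B^{-1-2\beta/t}.\qquad∎
$$

### A10 Proof of Proposition 1

Work with fixed $N$. By exchangeability, take $S_B=\{1,\dots,n_B\}$. Let $F$ have the form in (A9), with $p=e^{-F}/\int e^{-F}$ and $\pi^A=\rho'e^F$.

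The product $p\pi^A$ does not depend on the signs, so the data from units outside $S_B$ carry no information about them. Revealing $(x_i,R_i)$ for all $i\in S_B$, a change of one sign gives divergence $O(n_B\sigma^2\omega^{-t})$.

Take $y=0$, $\omega\asymp n_B^{1/(2\beta+t)}$ and $\sigma=c\omega^{-\beta}$. Assouad's lemma (Tsybakov, 2009), that is, (A8) summed over the signs, gives the bound for $g_0$.

For the mean, take $\omega=1$, $\sigma=cn_B^{-1/2}$ and $y=\varphi_1(x)$. The two values of $\mu$ differ by order $\sigma$, so (A8) gives the bound for $\mu$. The reduction in Section A4 transfers it to $\mu_y$. ∎
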